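# Nearly Tight Scenario-Gradient Bounds for Linear-Quadratic Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to logarithmic factors, how many scenario gradients a randomized method needs to solve a stochastic MPC problem with strongly convex quadratic costs and convex input constraints. The answer is an explicit function of the scenario tree, its probabilities, the input dimension and the condition number. Only oracle calls are counted, and the state dimension is unrestricted. At sufficiently high accuracy, the same lower bound holds for the first input alone. On trees ending in long unbranched tails, no scenario-gradient method beats the accelerated batch method by more than a constant factor at fixed accuracy. For a single decision stage, the result says that an average of $n$ quadratics in dimension $m$ with condition number $\kappa$ has gradient complexity $\widetilde\Theta(n+\min\{m,\sqrt{n\kappa}\})$.**

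## I. Introduction

In scenario-based Stochastic Model Predictive Control (SMPC), an expected cost is minimized over a tree of possible futures, and the input at the root is applied to the plant. The cost is a weighted sum over $n$ scenarios. Themelis, Villa, Patrinos and Bemporad [1] proposed to minimize it one scenario gradient at a time, using an aggregated gradient method with a variable metric, SAAGA. They sample scenarios according to their probabilities and stop once the first input has settled.

We ask how much any method of this kind can gain. For ordinary finite sums with condition number $\kappa$, randomization reduces the number of component gradients from about $n\sqrt\kappa$ to about $n+\sqrt{n\kappa}$. On a tree, however, an input is shared only by the scenarios passing through its node, and it may have few coordinates. Both facts change the answer.

Let $T$ be the horizon, $m$ the input dimension and $p_\mu$ the probability of node $\mu$. Suppose that the scenario costs are quadratic in the inputs, with Hessians between $\mathbf I$ and $\kappa\mathbf I$, where $\kappa\ge2$. We prove that the number of scenario gradients needed is, up to logarithmic factors,

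$$\Phi\;=\;n+\min_{\mathcal S}\Big\{m|\mathcal S|+\sum_{\nu}\ \max_{\mu<\nu,\ \mu\notin\mathcal S}\sqrt{\kappa\,p_\nu/p_\mu}\Big\}.\tag{1}$$

Here $\mathcal S$ ranges over all sets of non-leaf nodes, $\nu$ ranges over the leaves, $\mu<\nu$ means that $\mu$ is an ancestor of $\nu$, and an empty maximum is zero. Thus the ill conditioning at any node can be removed at a price of $m$ gradients. Each scenario then pays an accelerated rate, set by its conditional probability at the deepest remaining node on its path.

The lower bound loses only a universal constant. It covers every randomized method, whatever its metric, sampling rule or memory. It also holds for the first input alone when the relative accuracy is below a constant times $p_{\min}/\Phi$, where $p_{\min}$ is the smallest scenario probability. The hard instances have $mT+1$ states. The upper bound counts oracle calls and not arithmetic, and its role is to show that the lower bound is nearly sharp.

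§II reviews known bounds and an accelerated method, and §III develops two tools for sums of quadratics. The SMPC model is fixed in §IV and the main theorem is proved in §V. We evaluate (1) on several trees in §VI and list open questions in §VII.

## II. Incremental gradient methods

### A. Known complexity bounds

For an average of $n$ smooth strongly convex functions, a lower bound of order $n+\sqrt{n\kappa}\log(1/\varepsilon)$ is proved in [2] for linear-span methods with a fixed sampling distribution. It is extended in [3] to all randomized methods, using nonquadratic functions in very high dimension. Like these works, we give different components their own hard subproblems. For a single quadratic, Wishart matrices yield lower bounds that are nearly linear in the dimension [4]. None of these results accounts for a tree.

Two kinds of upper bounds apply to our problem. Accelerated methods with nonuniform sampling have complexity governed by the sum of the square roots of the smoothness constants [5], [6]. After scaling, this gives the value of (1) at $\mathcal S=\emptyset$. Alternatively, all Hessians can be read with $O(nmT)$ gradients, and nearly the same count suffices for general convex costs [7]. Both bounds can exceed $\Phi$ by polynomial factors.

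Closest to our upper bound is [8], where least squares problems in dimension $d$, distributed over $n$ machines, are solved by communicating about $n+d$ vectors. There each machine sketches a factor of its Hessian, an operation that a gradient oracle does not provide.

For multistage programs, randomized scenario decomposition is studied in [9]. The methods of [10], [11] compute current decisions by conditional sampling without traversing the tree. Our bound on the first input concerns accuracies that shrink with the size of the tree.

### B. An accelerated aggregated method

Consider $F=\psi+\sum_{i=1}^n g_i$ on a Euclidean space. Let $\psi$ be proper, closed and $1$-strongly convex, and let $g_i$ be convex and $\tau_i^2$-smooth with $\tau_i\ge1$. Put $\Lambda=\sum_i\tau_i$ and $\alpha=1-1/(2\Lambda)$.

We use random gradient extrapolation [12] with square-root sampling. The rate is of the known type [5], [6], and we include a proof of the form we need. Start from $z^0\in\mathbf{dom}\,\psi$ with $\phi_i=z^0$, $y_i=\nabla g_i(z^0)$ and $\delta^0=0$. At step $k$ compute

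$$z^{k+1}=\operatorname*{\mathbf{arg\,min}}_z\Big\{\psi(z)+\Big\langle\sum_i y_i+\alpha\delta^k,z\Big\rangle+\Lambda\|z-z^k\|^2\Big\}.\tag{2}$$

Then draw $i$ with probability $\tau_i/\Lambda$, set

$$\phi_i'=\frac{z^{k+1}+\tau_i\phi_i}{1+\tau_i},\qquad y_i'=\nabla g_i(\phi_i'),\qquad\delta^{k+1}=\frac{\Lambda}{\tau_i}(y_i'-y_i),$$

and overwrite $(\phi_i,y_i)$ by $(\phi_i',y_i')$.

**Lemma II.1.** *The minimizer $z^\star$ of $F$ satisfies $\mathbb E\|z^k-z^\star\|^2\le8\alpha^k\,(F(z^0)-F(z^\star))$.*

*Proof.* Let $e^k=z^k-z^\star$, $y_i^\star=\nabla g_i(z^\star)$ and $Y=\sum_i(y_i-y_i^\star)$, with the table taken before step $k$. Strong monotonicity of $\partial\psi$ at $z^{k+1}$ and $z^\star$ gives

$$\begin{aligned}(1+\Lambda)\|e^{k+1}\|^2+\langle Y,e^{k+1}\rangle&\le\Lambda\|e^k\|^2-\alpha\langle\delta^k,e^{k+1}\rangle-\Lambda\|e^{k+1}-e^k\|^2\\&\le\Lambda\|e^k\|^2-\alpha\langle\delta^k,e^k\rangle+\tfrac{\alpha^2}{4\Lambda}\|\delta^k\|^2.\end{aligned}\tag{3}$$

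Let $\mathcal D_i(z)=g_i(z)-g_i(z^\star)-\langle y_i^\star,z-z^\star\rangle\ge0$. For every $i$ we have $e^{k+1}=(\phi_i'-z^\star)+\tau_i(\phi_i'-\phi_i)$. Convexity and smoothness therefore give

$$\langle y_i'-y_i^\star,e^{k+1}\rangle\ge(1+\tau_i)\mathcal D_i(\phi_i')-\tau_i\mathcal D_i(\phi_i)+\tfrac1{2\tau_i}\|y_i'-y_i\|^2.$$

Put $c_i=(1+\tau_i)\Lambda/\tau_i\le2\Lambda$, and write $\mathbb E^k$ for the expectation over the index drawn at step $k$. Summing over $i$,

$$\langle Y+\mathbb E^k\delta^{k+1},e^{k+1}\rangle\ge\sum_i\big[c_i\,\mathbb E^k\mathcal D_i(\phi_i^{k+1})-(c_i-1)\mathcal D_i(\phi_i^k)\big]+\tfrac1{2\Lambda}\mathbb E^k\|\delta^{k+1}\|^2.\tag{4}$$

Define

$$V^k=(1+\Lambda)\|e^k\|^2-\langle\delta^k,e^k\rangle+\tfrac1{2\Lambda}\|\delta^k\|^2+\sum_ic_i\mathcal D_i(\phi_i^k).$$

Since $\Lambda\le\alpha(1+\Lambda)$ and $c_i-1\le\alpha c_i$, (3) and (4) imply $\mathbb E^kV^{k+1}\le\alpha V^k$. Moreover $V^k\ge\frac\Lambda2\|e^k\|^2$. Finally, $\frac12\|e^0\|^2+\sum_i\mathcal D_i(z^0)\le F(z^0)-F(z^\star)$, so $V^0\le4\Lambda(F(z^0)-F(z^\star))$. □

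## III. Sums of quadratics

### A. Learning a metric

Let $\mathbf K_1,\dots,\mathbf K_n\succeq0$ be $N\times N$ matrices, accessible through products $\mathbf K_iv$. Suppose that we know $\kappa\ge2$, numbers $w_i\ge0$, and a set $Z$ containing all but $d$ of the coordinates, such that

$$\mathbf I+\sum_i\mathbf K_i\preceq\kappa\mathbf I,\qquad(\mathbf K_i)_{ZZ}\preceq w_i^2\,\mathbf I.\tag{5}$$

We do not try to approximate the total Hessian. For Lemma II.1 it is enough that the unknown part of each single term be small relative to the known part of the whole sum.

Algorithm I achieves this with a separate symmetric rank-one update for each term, as in partitioned and incremental quasi-Newton methods [13], [14]. Counting updates by a determinant is familiar from online row sampling [15]. We use a ratio of two determinants, so that the coordinates in $Z$ are not charged.

---

**Algorithm I** Learning a metric under (5)

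INITIALIZE: $\mathbf H\leftarrow\mathbf I$; $\widehat{\mathbf K}_i\leftarrow0$; $\eta=1/(16(n+d\log_2\kappa))$; $j=\lceil\log_4(N/\eta^3)\rceil$.

For $i=1\dots n$, writing $\mathbf R_i=\mathbf K_i-\widehat{\mathbf K}_i$:

1. Draw a standard Gaussian vector $\xi$ and compute $v=(\mathbf H^{-1}\mathbf R_i)^j\mathbf H^{-1/2}\xi$.
2. If $v^\intercal\mathbf R_iv\le2(1+w_i^2)\,v^\intercal\mathbf Hv$, pass to the next $i$.
3. Set $g=\mathbf R_iv/\sqrt{v^\intercal\mathbf R_iv}$, add $gg^\intercal$ to both $\widehat{\mathbf K}_i$ and $\mathbf H$, and return to line 1.

---

**Theorem III.1.** *Under (5), Algorithm I uses $O((n+d\log\kappa)\log(nN\kappa))$ products. With probability at least $7/8$, its output $\mathbf H=\mathbf I+\sum_i\widehat{\mathbf K}_i$ satisfies*

$$0\preceq\mathbf R_i\preceq4(1+w_i^2)\,\mathbf H\qquad\text{for all }i.\tag{6}$$

*Proof.* By Cauchy–Schwarz, $gg^\intercal\preceq\mathbf R_i$ in line 3. Hence $0\preceq\mathbf R_i\preceq\mathbf K_i$ and $\mathbf I\preceq\mathbf H\preceq\kappa\mathbf I$ throughout. The ratio

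$$\Psi=\det\mathbf H/\det\mathbf H_{ZZ}$$

is the determinant of a $d\times d$ Schur complement of $\mathbf H$, so $1\le\Psi\le\kappa^d$. At an update,

$$g^\intercal\mathbf H^{-1}g\ge\frac{(g^\intercal v)^2}{v^\intercal\mathbf Hv}>2(1+w_i^2),\qquad g_Z^\intercal(\mathbf H_{ZZ})^{-1}g_Z\le\|g_Z\|^2\le w_i^2.$$

By the matrix determinant lemma, $\Psi$ at least doubles. There are thus at most $d\log_2\kappa$ updates and at most $n+d\log_2\kappa$ tests. Each test takes $j+1$ products, which proves the count.

Fix one test. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\mathbf H^{-1/2}\mathbf R_i\mathbf H^{-1/2}$, and express $\xi$ in an orthonormal eigenbasis. Then

$$v^\intercal\mathbf R_iv-\tfrac{\lambda_1}2v^\intercal\mathbf Hv=\sum_l\xi_l^2\lambda_l^{2j}\big(\lambda_l-\tfrac{\lambda_1}2\big)\ge\tfrac12\lambda_1^{2j+1}\big(\xi_1^2-4^{-j}\|\xi\|^2\big).$$

With probability at least $1-2\eta$ we have $|\xi_1|>\eta$ and $\|\xi\|^2\le N/\eta$, which make the last bracket positive. In that case line 2 can pass to the next index only if $\lambda_1\le4(1+w_i^2)$. A union bound over the tests gives failure probability at most $1/8$. Later updates only increase $\mathbf H$, so they preserve (6). □

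### B. A hard block

Let $\mathcal W_k$ be the law of $\mathbf G\mathbf G^\intercal$, where $\mathbf G$ is a $k\times(k+1)$ standard Gaussian matrix. We use four classical facts about $\mathbf W\sim\mathcal W_k$. See [16, Ch. 3] for the first three and [17] for the last.

- **(W1)** Its density on the positive definite cone is proportional to $\exp(-\frac12\operatorname{tr}\mathbf W)$.
- **(W2)** For fixed $r\ne0$, the variable $\|r\|^2/(r^\intercal\mathbf W^{-1}r)$ has law $\chi_2^2$, the exponential law of mean $2$.
- **(W3)** In any fixed orthonormal basis,
$$\mathbf W=\begin{pmatrix}s&\sqrt s\,g^\intercal\\\sqrt s\,g&gg^\intercal+\mathbf W'\end{pmatrix},$$
where $s\sim\chi^2_{k+1}$, $g\sim N(0,\mathbf I_{k-1})$ and $\mathbf W'\sim\mathcal W_{k-1}$ are independent.
- **(W4)** $\mathbb P[\|\mathbf G\|>\sqrt k+\sqrt{k+1}+t]\le\exp(-t^2/2)$ for $t\ge0$.

Let $\mathbf e$ be the first coordinate vector and $\gamma=\mathbf e^\intercal\mathbf W^{-1}\mathbf e$. Denote by $\mathcal W_k^\circ$ the law $\mathcal W_k$ conditioned on

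$$\tfrac1k\mathbf I\preceq\mathbf W\preceq42k\,\mathbf I,\qquad\gamma\le100.\tag{7}$$

Translating the density in (W1) gives $\mathbb P[\mathbf W\succeq\mathbf I/k]=\exp(-1/2)$. By (W4) with $t=4$ and by (W2), event (7) has probability at least $\exp(-1/2)-\exp(-8)-1/200>0.6$.

The next proof uses the observation of [4] that adaptive products leave a Wishart Schur complement unexplored. Set $c_1=10^{-5}$ and $c_2=1/4000$.

**Lemma III.2.** *Let $k\ge1$ and $\mathbf W\sim\mathcal W_k^\circ$. Suppose that a randomized procedure makes at most $c_1k$ adaptive products with $\mathbf W$ in expectation, and returns a number $\hat\gamma$. Then $\mathbb P[|\hat\gamma-\gamma|\le c_2]\le1/10$.*

*Proof.* First let $\mathbf W\sim\mathcal W_k$, fix the random seed, and suppose that exactly $j=\lfloor k/5000\rfloor$ products are made. We maintain the following description after $i$ products. The matrix $\mathbf W$ is a known matrix plus a matrix $\mathbf W_i$ supported on a known subspace of dimension $k-i$. Given the past, $\mathbf W_i\sim\mathcal W_{k-i}$ on that subspace, and

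$$\gamma=\beta_i+r_i^\intercal\mathbf W_i^{-1}r_i$$

with $\beta_i\ge0$ and $r_i$ known. Initially $\beta_0=0$ and $r_0=\mathbf e$.

We may assume that the next query is a unit vector of the subspace, since the answer on its orthogonal complement is known. Take it as the first basis vector in (W3), and write $r_i=(a,\bar r)$. The answer reveals exactly $(s,g)$. Block inversion restores the description with

$$\beta_{i+1}=\beta_i+a^2/s,\qquad r_{i+1}=\bar r-a\,g/\sqrt s.$$

Here $\mathbb E[1/s]=1/(k-i-1)$ and $\mathbb E\|g\|^2=k-i-1$. It follows that $\mathbb E\|r_i\|^2=1$ for all $i\le j$, and that $\mathbb E\beta_j\le j/(k-j)\le1/4999$.

Consequently $\mathbb P[\beta_j>1/20]\le20/4999$. Also $\mathbb P[\gamma<1/10]=\exp(-5)$ by (W2). Outside these two events, $\gamma-\beta_j\ge1/20$.

By (W2) again, $\gamma-\beta_j=\|r_j\|^2/X$, where $X\sim\chi_2^2$ is independent of the answers. If $\gamma-\beta_j\ge1/20$ and $|\hat\gamma-\gamma|\le c_2$, then

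$$0.995\le(\hat\gamma-\beta_j)X/\|r_j\|^2\le1.005.$$

This confines $\ln X$ to an interval of length less than $0.0101$, determined by the answers. The density of $\ln X$ is at most $\exp(-1)$, so the probability is below $0.004$. Adding the three probabilities gives $\mathbb P[|\hat\gamma-\gamma|\le c_2]<0.015$.

Under $\mathcal W_k^\circ$ this bound becomes $0.015/0.6=0.025$. Finally, truncate the procedure in the statement after $j$ products. By Markov's inequality, this changes its output with probability at most $5000c_1=0.05$. □

## IV. Problem formulation

### A. Scenario tree and oracle

We follow the notation of [1]. The tree has root $\bullet$ and $n$ leaves, all at depth $T\ge1$. Leaves have probabilities $p_\nu>0$, and $p_\mu$ is the total probability of the leaves below $\mu$. Each node of the set $\mathcal N^u$ of non-leaf nodes carries an input $u_\mu\in\mathbb R^m$, constrained to $\mathcal U_t$ if $\mu$ has depth $t$. With $a(\mu)$ the parent of $\mu$, the states obey

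$$x_\mu=\mathbf A_\mu x_{a(\mu)}+\mathbf B_\mu u_{a(\mu)}.$$

After the states are eliminated, scenario $\nu$ has a cost $f_\nu(u_{[\nu]})$, where $u_{[\nu]}\in\mathbb R^{mT}$ collects the inputs on its path. The problem is to minimize

$$F(u)=\sum_\nu p_\nu f_\nu(u_{[\nu]})+\varphi(u),\tag{8}$$

where $\varphi$ is the indicator of the input constraints.

**Assumption 1.** *Each $f_\nu$ is quadratic, with $\mathbf I\preceq\nabla^2f_\nu\preceq\kappa\mathbf I$ for a given $\kappa\ge2$.*

**Assumption 2.** *Each $\mathcal U_t$ is closed and convex and contains $0$ in its interior.*

Up to additive constants, every family satisfying Assumption 1 comes from a linear system with $mT+1$ states and fixed strongly convex stage costs. To see this, for $t<T$ let

$$x_t=\Big(1,\tfrac{u_0}{\sqrt{2T}},\dots,\tfrac{u_{t-1}}{\sqrt{2T}},0,\dots,0\Big),\qquad\ell_t(u,x)=\tfrac12\|x\|^2+\tfrac{t+1}{4T}\|u\|^2.$$

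These stage costs sum to $\frac14\|u_{[\nu]}\|^2$ plus a constant. The rest of $f_\nu$ has a positive definite Hessian, so it equals $\frac12\|\mathbf C_\nu u_{[\nu]}+c_\nu\|^2$ plus a constant, with $\mathbf C_\nu$ square. Take $\ell_T(x)=\frac12\|x\|^2$ and let the last transition produce $x_T=(0,\mathbf C_\nu u_{[\nu]}+c_\nu)$.

A *method* knows the tree, its probabilities, $m$, $\kappa$ and the constraints. In one *call* it chooses a leaf $\nu$ and any $v\in\mathbb R^{mT}$, and receives $\nabla f_\nu(v)$ and $f_\nu(v)-f_\nu(0)$. Its other computations and its use of randomness are unrestricted.

Let $u^\star$ be the minimizer of (8) and $\Delta=F(0)-F(u^\star)$. We denote by $Q(\varepsilon)$ the least budget of calls with which some method returns, on every instance and with probability at least $3/4$, a policy $\hat u$ satisfying

$$F(\hat u)-F(u^\star)\le\varepsilon\Delta.$$

We define $Q_\bullet(\varepsilon)$ in the same way for the requirement $\frac12\|\hat u_\bullet-u_\bullet^\star\|^2\le\varepsilon\Delta$.

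### B. Scaled variables

Put $z_\mu=\sqrt{p_\mu}\,u_\mu$, so that $\|z\|^2=\sum_\nu p_\nu\|u_{[\nu]}\|^2$. In these variables,

$$F=\tfrac12\|z\|^2+\sum_\nu g_\nu(z)+\varphi,\qquad g_\nu=p_\nu\big(f_\nu-\tfrac12\|u_{[\nu]}\|^2\big).\tag{9}$$

Assumption 1 says exactly that $g_\nu$ is a quadratic function of the variables on the path to $\nu$, whose Hessian $\mathbf K_\nu$ satisfies

$$0\le z^\intercal\mathbf K_\nu z\le(\kappa-1)\sum_{\mu<\nu}\frac{p_\nu}{p_\mu}\|z_\mu\|^2.\tag{10}$$

Summing over $\nu$ gives $\mathbf I+\sum_\nu\mathbf K_\nu\preceq\kappa\mathbf I$. Since $F$ is $1$-strongly convex in $z$ and $z_\bullet=u_\bullet$, we have $Q_\bullet\le Q$.

For $\mu<\nu$ and $\mathcal S\subseteq\mathcal N^u$, write

$$w_\nu(\mu)=\sqrt{\kappa p_\nu/p_\mu},\qquad w_\nu[\mathcal S]=\max_{\mu<\nu,\ \mu\notin\mathcal S}w_\nu(\mu).$$

Then $\Phi=n+\min_{\mathcal S}\{m|\mathcal S|+\sum_\nu w_\nu[\mathcal S]\}$. Note that $w_\nu(\mu)$ is nondecreasing in the depth of $\mu$.

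## V. Oracle complexity of SMPC

**Theorem V.1.** *There are universal constants $c,C>0$ such that, under Assumptions 1 and 2, the following hold for every tree, all probabilities, all $m\ge1$ and all $\varepsilon\in(0,1/2]$.*

*(i) The complexity of computing a policy satisfies*
$$c\,\Phi\;\le\;Q(\varepsilon)\;\le\;C\,\Phi\,\big(\log\kappa\,\log(nmT\kappa)+\log(1/\varepsilon)\big).$$

*(ii) If $\varepsilon\le c\,p_{\min}/\Phi$, then also $Q_\bullet(\varepsilon)\ge c\,\Phi$.*

*(iii) Suppose that every node has at most $b$ children that are leaves, and that $m\ge\sqrt{b\kappa}$. Then*
$$\Phi=n+\sum_\nu\sqrt{\kappa p_\nu/p_{a(\nu)}},$$
*and $C\,\Phi\log(\kappa/\varepsilon)$ calls suffice, even for nonquadratic costs $f_\nu$ that are $1$-strongly convex and $\kappa$-smooth.*

The rest of this section contains the proof.

### A. Upper bounds

Let $\mathcal S$ attain the minimum in (1), and let $Z$ consist of the coordinates of the nodes outside $\mathcal S$. By (10), condition (5) holds with $d=m|\mathcal S|$, $w_\nu=w_\nu[\mathcal S]$ and $N\le nmT$.

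Call every scenario at $0$. This reveals the linear term $q^\intercal z$ of (9), and afterwards one call gives one product with $\mathbf K_\nu$. Run Algorithm I. Up to a constant,

$$F=\underbrace{\tfrac12z^\intercal\mathbf Hz+q^\intercal z+\varphi}_{\psi}+\sum_\nu\tfrac12z^\intercal\mathbf R_\nu z,$$

and $\psi$ is known. On the event (6), Lemma II.1 applies in the scalar product defined by $\mathbf H$, with $\tau_\nu=2\sqrt{1+w_\nu^2}$. In particular $\Lambda\le2\Phi$.

Perform $k=\lceil2\Lambda\ln(32\kappa/\varepsilon)\rceil$ steps. Then spend $n$ calls on one projected gradient step in the standard metric, with stepsize $1/\kappa$. Its result $\hat z$ satisfies $F(\hat z)-F(z^\star)\le\frac\kappa2\|z^k-z^\star\|^2$ [18, Lem. 2.3]. Since $\mathbf H\succeq\mathbf I$, the expected gap given (6) is at most $4\kappa\alpha^k\Delta\le\varepsilon\Delta/8$. The total failure probability is thus at most $1/4$. Adding up the calls proves the upper bound in (i).

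For (iii), consider a node $\mu$ of depth $T-1$. By Cauchy–Schwarz, $\sum_{\nu>\mu}w_\nu(\mu)\le\sqrt{b\kappa}\le m$. In (1), this node contributes $m$ if it belongs to $\mathcal S$, and its leaves contribute that sum otherwise. Hence $\mathcal S=\emptyset$ is optimal.

Even for nonquadratic costs, $g_\nu$ in (9) is convex and $w_\nu[\emptyset]^2$-smooth, and the smooth part of $F$ is $\kappa$-smooth. Apply Lemma II.1 directly, with $\psi=\frac12\|z\|^2+\varphi$ and $\tau_\nu=1+w_\nu[\emptyset]$, and finish as above. This proves (iii).

### B. Packing blocks into the tree

Reserve one coordinate $z_0$ of the root. We distribute the others among the scenarios. The next lemma shows that this packing problem is approximately dual to (1).

**Lemma V.2.** *There are disjoint sets $I_\nu$ of coordinates, not containing $z_0$, whose sizes $k_\nu$ and total size $\sigma=\sum_\nu k_\nu$ satisfy the following.*

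*(a) Each coordinate in $I_\nu$ belongs to a node $\mu<\nu$ with $w_\nu(\mu)\ge16k_\nu$.*

*(b) $\sigma\le\Phi\le18(n+\sigma)$.*

*Proof.* Start with empty sets and visit the nodes of $\mathcal N^u$ by decreasing depth. While the current node $\mu$ has a free coordinate and some leaf $\nu>\mu$ satisfies $16(k_\nu+1)\le w_\nu(\mu)$, give that coordinate to $\nu$. The last coordinate given to $\nu$ satisfies (a). The earlier ones lie at least as deep, so they satisfy it too.

Let $\mathcal S$ be the set of nodes left without a free coordinate. Then $m|\mathcal S|\le\sigma+1$. If $\mu\notin\mathcal S$, then $w_\nu(\mu)<16(k_\nu+1)$ for all leaves $\nu>\mu$. Therefore

$$\Phi\le n+\sigma+1+16(\sigma+n)\le18(n+\sigma).$$

Conversely, let $\mathcal S$ be arbitrary. The sets $I_\nu$ lying entirely in nodes of $\mathcal S$ have total size at most $m|\mathcal S|$. Every other set has $k_\nu\le w_\nu[\mathcal S]$ by (a). Hence $\sigma\le\Phi$. □

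### C. Lower bounds

*1) Removing the constraints:* By Assumption 2 and strong convexity, the unconstrained minimizer is feasible whenever the unconstrained initial gap is small enough. Replacing $f_\nu(v)$ by $s^2f_\nu(v/s)$ preserves the Hessians and multiplies that gap by $s^2$. A method for the constrained class therefore solves, with the same budget and relative accuracy, all unconstrained instances whose gap is below any prescribed bound. The instances below have uniformly bounded gaps, so we take $\varphi=0$.

*2) The term $n$:* Choose a leaf and a sign uniformly at random. Let $g_\nu=\pm z_0$ for that leaf and $g_\nu=0$ for the others. Then $z_0^\star=\mp1$ and $\Delta=1/2$, so a successful output determines the sign. With $Q$ calls the sign is identified with probability at most $\frac12+\frac Q{2n}$. Thus

$$Q(\varepsilon)\ge Q_\bullet(\varepsilon)\ge n/2.\tag{11}$$

By Lemma V.2(b), it remains to prove lower bounds of order $\sigma$. We may assume $\sigma\ge1$.

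*3) The hard instances:* Set $g_\nu=0$ if $k_\nu=0$. From now on, sums range over the other leaves. For these, draw independent matrices $\mathbf W_\nu\sim\mathcal W^\circ_{k_\nu}$, and put

$$\mathbf M_\nu=3k_\nu\mathbf W_\nu,\qquad\gamma_\nu=\mathbf e^\intercal\mathbf W_\nu^{-1}\mathbf e.$$

By (7), $3\mathbf I\preceq\mathbf M_\nu\preceq126k_\nu^2\mathbf I$ and $\gamma_\nu\le\min\{100,k_\nu\}$. Let $y_\nu$ be the part of $z$ indexed by $I_\nu$. For fixed numbers $0\le t_\nu\le\sqrt{p_\nu/2}$, define

$$g_\nu(z)=\tfrac12(t_\nu z_0-\mathbf e^\intercal y_\nu)^2+\tfrac12y_\nu^\intercal(\mathbf M_\nu-\mathbf I-\mathbf e\mathbf e^\intercal)y_\nu-k_\nu\mathbf e^\intercal y_\nu.$$

Its Hessian satisfies

$$0\le z^\intercal\mathbf K_\nu z\le2t_\nu^2z_0^2+y_\nu^\intercal\mathbf M_\nu y_\nu\le p_\nu z_0^2+126k_\nu^2\|y_\nu\|^2.$$

At every node $\mu$ meeting $I_\nu$, Lemma V.2(a) gives $126k_\nu^2\le\frac12\kappa p_\nu/p_\mu\le(\kappa-1)p_\nu/p_\mu$. So (10) holds and the instance is admissible.

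Apart from half the squared norm of the unused coordinates,

$$F=\tfrac12\Big(1+\sum_\nu t_\nu^2\Big)z_0^2+\sum_\nu\Big[\tfrac12y_\nu^\intercal\mathbf M_\nu y_\nu-(k_\nu+t_\nu z_0)\,\mathbf e^\intercal y_\nu\Big].\tag{12}$$

Since $\mathbf M_\nu-\mathbf e\mathbf e^\intercal\succeq\frac23\mathbf M_\nu$, the Hessian of (12) dominates the block diagonal matrix with blocks $1$ and $\frac23\mathbf M_\nu$. Consequently

$$\Delta\le\tfrac34\sum_\nu k_\nu^2\,\mathbf e^\intercal\mathbf M_\nu^{-1}\mathbf e=\tfrac14\sum_\nu k_\nu\gamma_\nu\le25\sigma.\tag{13}$$

Consider a method with budget at most $c_1\sigma/2$. Let $J$ be the set of leaves with $k_\nu\ge1$ that it calls at most $c_1k_\nu$ times in expectation. The other leaves have total size at most $\sigma/2$, so

$$\sum_{\nu\in J}k_\nu\ge\sigma/2.\tag{14}$$

A call to $\nu$ can be answered with one product with $\mathbf W_\nu$, and calls to other leaves do not involve $\mathbf W_\nu$. For each $\nu\in J$ we may therefore apply Lemma III.2, treating the other matrices as part of the random seed.

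*4) The whole policy:* Take all $t_\nu=0$. Then $\mathbf e^\intercal y_\nu^\star=\gamma_\nu/3$. From the output $\hat z$ define $\hat\gamma_\nu=3\mathbf e^\intercal\hat y_\nu$. By Cauchy–Schwarz,

$$F(\hat z)-F(z^\star)\ge\sum_\nu\frac{(\mathbf e^\intercal(\hat y_\nu-y_\nu^\star))^2}{2\,\mathbf e^\intercal\mathbf M_\nu^{-1}\mathbf e}\ge\frac1{600}\sum_\nu k_\nu(\hat\gamma_\nu-\gamma_\nu)^2.$$

Each $\nu\in J$ has $|\hat\gamma_\nu-\gamma_\nu|\le c_2$ with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ such leaves account for at most half of the sum in (14). The gap is then at least $c_2^2\sigma/2400$, which exceeds $10^{-12}\Delta$ by (13). So more than $c_1\sigma/2$ calls are needed for accuracy $10^{-12}$.

To pass to accuracy $1/2$, note that Assumption 1 is invariant under translations. Run a method of accuracy $1/2$ repeatedly, each time centered at the best point found so far. Evaluating a new point takes $n$ calls. The gap never increases, and each run halves it with conditional probability at least $3/4$. A universal number $r$ of runs thus gives $40$ halvings, and hence accuracy $10^{-12}$, with probability at least $3/4$. Using (11),

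$$c_1\sigma/2\le r\,(Q(1/2)+n)\le3r\,Q(1/2).$$

With (11) and Lemma V.2(b), this completes the proof of (i).

*5) The first input:* Now take $t_\nu=\sqrt{p_\nu/2}$. Minimizing (12) over the blocks $y_\nu$ and then over $z_0$ gives

$$z_0^\star=\frac{\frac13\sum_\nu t_\nu\gamma_\nu}{1+\sum_\nu t_\nu^2\big(1-\gamma_\nu/(3k_\nu)\big)}.\tag{15}$$

Fix $\nu\in J$, and regard (15) as a function of $\gamma_\nu\in[0,k_\nu]$ with the other blocks given. The numerator is nonnegative. The denominator is decreasing and lies in $[1,3/2]$. The function is therefore increasing, with slope at least $2t_\nu/9$.

Let $\hat\gamma_\nu\in[0,k_\nu]$ be the point whose image is nearest to the output $\hat z_0$. Then $|\hat z_0-z_0^\star|\ge\frac29t_\nu|\hat\gamma_\nu-\gamma_\nu|$. By Lemma III.2, with probability at least $9/10$,

$$\tfrac12\|\hat u_\bullet-u_\bullet^\star\|^2>c_2^2\,p_{\min}/81.$$

On the other hand, $\varepsilon\Delta\le25\varepsilon\Phi$ by (13) and Lemma V.2(b). The method therefore fails whenever $\varepsilon\le c_2^2p_{\min}/(2025\,\Phi)$. For such $\varepsilon$ we get $Q_\bullet(\varepsilon)>c_1\sigma/2$, which together with (11) proves (ii). □

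## VI. Examples

We write $\asymp$ for equality up to universal constants. As a benchmark, the accelerated projected gradient method [18], applied to (9), halves the gap with $O(\sqrt\kappa)$ full gradients, that is, with $O(n\sqrt\kappa)$ calls.

*1) Unbranched tails:* Suppose that branching stops early, so that each scenario has $h$ non-leaf nodes of its own, with $mh\ge\sqrt\kappa$. For any $\mathcal S$, either all these nodes lie in $\mathcal S$ or $w_\nu[\mathcal S]=\sqrt\kappa$. Hence $\Phi\asymp n\sqrt\kappa$, whatever the probabilities. At fixed accuracy the batch method is optimal up to a constant.

On such trees, drawing the scenario of each call from the distribution $p$, as recommended in [1], can cost much more. Let $\kappa\ge256$ and $\varepsilon\le10^{-12}$. Give the least likely scenario a block of size $k=\lfloor\sqrt\kappa/16\rfloor$ in its tail, and give the others none. A method with budget $Q$ calls this scenario at most $p_{\min}Q$ times in expectation. The argument of §V-C.4 forces $p_{\min}Q>c_1k$, so $Q=\Omega(\sqrt\kappa/p_{\min})$.

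*2) Regular trees:* Let each non-leaf node have $b\ge2$ equally likely children. Each of the $n/b$ nodes of depth $T-1$ accounts for at least $\min\{m,\sqrt{b\kappa}\}$ in (1). The choices $\mathcal S=\emptyset$ and $\mathcal S=\mathcal N^u$ then show that

$$\Phi\asymp n+\frac nb\min\{m,\sqrt{b\kappa}\}.$$

If $m\ge\sqrt{b\kappa}$ and $\kappa\ge b$, the best possible gain over the benchmark is $\sqrt b$, up to a logarithmic factor, however large $n$ is.

A scenario gradient traverses $T$ edges, whereas a full gradient can be assembled by forward and backward sweeps over fewer than $2n$ edges. If calls are charged in this way, then in the same regime every scenario-gradient method needs $\Omega(T/\sqrt b)$ times the work of the batch method to halve the gap.

*3) Late branching:* Intermediate sets $\mathcal S$ can matter. Let $m=1$ and $\kappa=n$, and take a path of $n^2$ nodes followed by a uniform binary tree with $n$ leaves. The choices $\mathcal S=\emptyset$ and $\mathcal S=\mathcal N^u$ give values of order $n^{3/2}$ and $n^2$. Taking for $\mathcal S$ the non-leaf nodes of the binary part gives $\Phi\le3n$.

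*4) Ordinary finite sums:* For $T=1$ and uniform probabilities,

$$\Phi=n+\min\{m,\sqrt{n\kappa}\}.$$

The lower bound $\Omega(n+\sqrt{n\kappa})$ for all randomized methods thus holds already for quadratics in dimension $\lceil\sqrt{n\kappa}\rceil$. In smaller dimension, $\widetilde O(n+m)$ gradients suffice, compared with the $nm$ needed to read the Hessians.

## VII. Concluding remarks

For quadratic costs, formula (1) describes up to logarithmic factors the best worst-case gradient count that the approach of [1] can reach, under any change of metric, sampling or acceleration. The count depends on the conditional probabilities along each scenario and on the number of input coordinates available there. At the accuracies of Theorem V.1(ii), asking only for the first input saves at most logarithmic factors.

Three questions remain open. The first is the exact power of the logarithms, and whether the count $\widetilde O(\Phi)$ can be reached with cheap iterations, since with a learned metric (2) is a constrained quadratic problem. The second is the complexity when the state dimension is much smaller than $mT$. The third is the complexity for nonquadratic costs and small $m$, where our lower bound still applies but Algorithm I does not.

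## References

[1] A. Themelis, S. Villa, P. Patrinos, and A. Bemporad, "Stochastic gradient methods for stochastic model predictive control," in *European Control Conference*, 2016.

[2] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Mathematical Programming*, vol. 171, 2018.

[3] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Conference on Learning Theory*, 2020.

[5] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford, "Leverage score sampling for faster accelerated regression and ERM," in *Algorithmic Learning Theory*, 2020.

[6] Y. Jin, A. Sidford, and K. Tian, "Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods," in *Conference on Learning Theory*, 2022.

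[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," in *Advances in Neural Information Processing Systems*, 2022.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *ACM Symposium on Theory of Computing*, 2024.

[9] G. Bareilles, Y. Laguel, D. Grishchenko, F. Iutzeler, and J. Malick, "Randomized progressive hedging methods for multi-stage stochastic programming," arXiv:2009.12186, 2020.

[10] G. Lan and Z. Zhou, "Dynamic stochastic approximation for multi-stage stochastic optimization," arXiv:1707.03324, 2017.

[11] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392, 2025.

[12] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," *SIAM Journal on Optimization*, vol. 28, no. 4, 2018.

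[13] A. Griewank and Ph. L. Toint, "Partitioned variable metric updates for large structured optimization problems," *Numerische Mathematik*, vol. 39, 1982.

[14] Z. Liu, L. Luo, and B. K. H. Low, "Incremental quasi-Newton methods with faster superlinear convergence rates," in *AAAI Conference on Artificial Intelligence*, 2024.

[15] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *APPROX/RANDOM*, 2016.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[18] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, no. 1, 2009.
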